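# Near-Optimal Multi-Purchase Logit Bandits and a Phase Transition in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assortment bandits in which a customer buys a basket of interacting products. For logit basket models with $N$ unknown attractions, we give an algorithm that needs only an offline planner. For long horizons $T$, its regret is $\tilde O(\sqrt{\kappa NT})$, where $\kappa$ measures positive correlation within baskets. For determinantal choice this is the optimal $\tilde O(\sqrt{NT})$, whatever the basket size. For the bounded-degree multivariate logit model with $K$ displayed products, we determine the minimax regret in revenue up to logarithmic factors. It is $K^{1/2}\sqrt{NT}$, $K\sqrt{NT}$ or $K^{3/2}\sqrt{NT}$ when the interaction strength is below, at or above the tree uniqueness threshold.

## 1 Introduction

Consider an online grocer that must choose which products to show on a page. A visitor may buy several of them, and these purchases depend on one another. Showing pasta raises the sales of sauce, while showing rice lowers the sales of pasta. Such effects propagate, so replacing one product can change the demand for every other product on the page. The grocer often knows from past sales how kinds of products interact. The appeal of a new product, however, has to be learned by displaying it.

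The standard model for learning assortments, the multinomial logit (MNL) bandit, allows one purchase per visit. Models of baskets include the multivariate logit model (Russell and Petersen 2000) and determinantal point processes (Kulesza and Taskar 2012). All three have the following form. When an assortment $S\subseteq[N]$ is displayed, the customer buys the basket $B\subseteq S$ with probability

$$
\mu_{S,v}(B)=\frac{w(B)\prod_{i\in B}v_i}{Z_S(v)},\qquad Z_S(v)=\sum_{B\subseteq S}w(B)\prod_{i\in B}v_i. \tag{1}
$$

Here $v_i$ is the attraction of product $i$, and $w\ge0$, with $w(\emptyset)>0$, describes the interactions. The MNL model is the case $w(B)=\mathbf 1\{|B|\le1\}$.

MNL bandits have regret $\tilde\Theta(\sqrt{NT})$. We ask when this rate survives multiple purchases, and what replaces it when it does not.

## 2 Problem Formulation

The feasible assortments form a family $\mathcal S$ that is closed under taking subsets and whose members have size at most $K$. The seller knows $\mathcal S$, $w$ and the revenue $r(B)$ of every basket. The vector $v\in[0,1]^N$ is unknown. In round $t$, the seller displays $S_t\in\mathcal S$ and observes $B_t\sim\mu_{S_t,v}$.

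Let $F(S,v)$ be the law of $r(B)$ under $\mu_{S,v}$. A criterion $U$, such as the mean or the conditional value-at-risk (CVaR), assigns a number to each revenue law. We abbreviate $U(F(S,v))$ to $U(S,v)$. The regret is

$$
\mathfrak R_T=T\max_{S\in\mathcal S}U(S,v)-\mathbb E\sum_{t=1}^TU(S_t,v).
$$

The revenue is *additive* if $r(B)=\sum_{i\in B}r_i$ with $r_i\in[0,1]$. The notation $\tilde O$ hides polylogarithmic factors in $N$ and $T$.

Write $X_i=\mathbf 1\{i\in B\}$ and

$$
q_i(S,u)=\frac{\partial\ln Z_S(u)}{\partial u_i},\qquad p_i(S,u)=\mathbb E_{S,u}X_i=u_iq_i(S,u).
$$

We will often use that, along the path $u^{(t)}=(u_ie^{ta_i})_i$, every function $f$ of the basket satisfies

$$
\frac{d}{dt}\mathbb E_{S,u^{(t)}}f=\mathrm{Cov}_{S,u^{(t)}}(f,\,a\cdot X). \tag{2}
$$

## 3 Related Work and Our Contribution

For MNL bandits, Agrawal et al. (2019) proved a regret bound of $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) proved a matching lower bound. Xi, Tao, and Zhou (2021) extended the upper bound to quasiconvex risk criteria. Their Monotone Maximum lemma is our starting point. The MNL law is linear-fractional in $v$, so quasiconvexity and the freedom to drop products make the optimal value monotone in $v$. Recent extensions, such as the position-aware model of Chen et al. (2026), still allow only one purchase.

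Multi-purchase assortment optimization has been studied offline by Tulabandhula et al. (2023), Jasin et al. (2024), and Vasilyev, Maier, and Seifert (2025). To our knowledge, the optimal regret for these models has remained open. Existing bandit results do not determine it:

- Treating each basket as a separate MNL product creates exponentially many parameters.
- Treating baskets as feature vectors suggests the $d\sqrt T$ rate of contextual MNL bandits (Lee and Oh 2024). Here that would be $N\sqrt T$ times the range of the revenue.
- Combinatorial semi-bandits have regret $\tilde\Theta(\sqrt{KNT})$ (Kveton et al. 2015), but require the demand for a product not to depend on the assortment.

We borrow several tools from the study of Gibbs measures. Our estimator is a conditional moment estimator in the tradition of Besag (1975) and Takacs (1986). Our parameter $\kappa$ is a variant of spectral independence (Anari, Liu, and Oveis Gharan 2020). We bound it with the recursion of Weitz (2006), as Chen, Liu, and Vigoda (2020) do below the uniqueness threshold. The random graphs in our lower bound follow Mossel, Weitz, and Wormald (2009), and Chen et al. (2025) used such graphs to exhibit large correlations at the threshold. We prove the versions of these facts that we need.

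**Our Contribution.** First, we show that the argument of Xi, Tao, and Zhou needs linear-fractional dependence in only one coordinate at a time, and so covers every model (1). This leads to an algorithm with leading regret $\tilde O(\sqrt{\kappa NT})$, where $\kappa\le K$ (Theorem 4). It works with approximate planners and with quasiconvex risk criteria.

Second, we prove that the dependence on $\kappa$ is optimal, and determine the minimax regret of the multivariate logit model at every interaction strength (Theorem 11). The regret has a phase transition, even though bounded-degree Ising models can be learned efficiently at any fixed temperature (Bresler 2015). When interactions are between categories, the same rates hold with unknown interaction strengths.

## 4 Assumptions

**Assumption 1 (Quasiconvexity).** For all revenue laws $F,F'$ and $\lambda\in[0,1]$, we have $U(\lambda F+(1-\lambda)F')\le\max\{U(F),U(F')\}$.

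**Assumption 2 (Bounded Odds).** There is $\Lambda\ge1$ such that $w(B\cup\{i\})\le\Lambda w(B)$ whenever $B\cup\{i\}\in\mathcal S$.

**Assumption 3 (Lipschitz Conditions).**

(a) $|U(F)-U(F')|\le\gamma_1\mathrm{TV}(F,F')$.

(b) If $S\in\mathcal S$, $a\ge0$ and the path $u^{(t)}$ stays in $[0,1]^N$ for $t\in[0,1]$, then

$$
U(S,u^{(1)})-U(S,u)\le\gamma_2\max_{t\in[0,1]}\sqrt{\mathrm{Var}_{S,u^{(t)}}(a\cdot X)}.
$$

For MNL, Assumption 2 holds with $\Lambda=1$. Applying (2) to indicator functions shows that (a) implies (b) with $\gamma_2=\gamma_1$. We separate the constants because $\gamma_2$ can be much smaller.

Our bound involves two further numbers $\kappa,\rho\ge1$, which the algorithm does not need to know. They are any constants such that, for all $S\in\mathcal S$, $a\ge0$ and $u\le u'$ in $[0,1]^N$,

$$
\mathrm{Var}_{S,u}(a\cdot X)\le\kappa\sum_ia_i^2p_i(S,u),\qquad q_i(S,u')\le\rho\,q_i(S,u). \tag{3}
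$$

Such constants always exist. By Cauchy–Schwarz, $\kappa$ can be taken to be the largest basket size $b\le K$. For $i\in S$, the derivative $\partial Z_S/\partial u_i$ lies between $w(\{i\})$ and $(1+\Lambda)^{K-1}w(\{i\})$. Since $Z_S$ is nondecreasing, $\rho=(1+\Lambda)^{K-1}$ is valid. Table 1 lists better values, proved in Section 6.

| Model | $\Lambda$ | $\kappa$ | $\rho$ |
|---|---|---|---|
| MNL, or at most $b$ purchases | $1$ | $1$ | $1$ |
| Determinantal | $1$ | $1$ | $1$ |
| Multivariate logit, below threshold | $O(1)$ | $O(1)$ | $O(1)$ |
| Multivariate logit, at threshold | $O(1)$ | $O(\sqrt K)$ | $O(1)$ |
| Multivariate logit, above threshold | $O(1)$ | $O(K)$ | $O(1)$ |

*Table 1: Basket models and their constants.*

## 5 Algorithms

The algorithm keeps two counters per product. The counter $n_i$ records purchases. The counter $m_i$ records the occasions on which $i$ was displayed and declined, weighted by how well $i$ would have fitted the chosen basket. Their ratio estimates $v_i$. Set $\ell=\ln(4NT^2)$ and $s=3\sqrt{\Lambda\ell}$.

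**Algorithm 1: BasketUCB**

Initialize $n_i=m_i=0$ for all $i$. For $t=1,\dots,T$:

1. If $\sqrt{m_i}\le s$, set $\tilde v_i^t=1$. Otherwise set
$$\tilde v_i^t=\min\Big\{1,\Big(\frac{\sqrt{n_i}+s}{\sqrt{m_i}-s}\Big)^2\Big\}.$$
2. Display $S_t\in\arg\max_{S\in\mathcal S}U(S,\tilde v^t)$ and observe $B_t$.
3. For $i\in B_t$, add $1$ to $n_i$. For $i\in S_t\setminus B_t$, add $w(B_t\cup\{i\})/w(B_t)$ to $m_i$.

Each round uses one call to the offline planner and at most $K+1$ evaluations of $w$.

**Theorem 4.** *Under Assumptions 1–3, BasketUCB has regret*

$$
\mathfrak R_T=O\big(\gamma_2\,\ell\sqrt{\kappa\Lambda NT}+\gamma_1\kappa\rho\Lambda N\ell^2\big).
$$

*If $U\ge0$ and step 2 uses an $\alpha$-approximate planner, the same bound holds against the benchmark $\alpha T\max_SU(S,v)$.*

The value of a fixed assortment is not monotone in $v$, so optimism needs an argument. The proof of Xi, Tao, and Zhou uses joint quasiconvexity in $v$, which can fail for (1). It is enough to move one coordinate at a time.

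**Lemma 5 (Monotone Maximum).** *If $u\ge v$, then $\max_{S\in\mathcal S}U(S,u)\ge\max_{S\in\mathcal S}U(S,v)$.*

*Proof.* It suffices to treat vectors that differ only in coordinate $i$. Let $S$ be optimal for $v$, and let $\lambda=v_i/u_i$. Comparing the weight of each basket gives

$$
Z_S(v)\,\mu_{S,v}=(1-\lambda)Z_{S\setminus\{i\}}(u)\,\mu_{S\setminus\{i\},u}+\lambda Z_S(u)\,\mu_{S,u}.
$$

Thus $F(S,v)$ is a mixture of $F(S\setminus\{i\},u)$ and $F(S,u)$. Both assortments are feasible. By Assumption 1, one of them has value at least $U(S,v)$ under $u$. ∎

Let $Q_i(t)=\sum_{\tau<t}q_i(S_\tau,v)$ and $A_0=64s^2$.

**Lemma 6.** *With probability at least $1-1/T$, for all $i$ and $t\le T$,*

$$
\tilde v_i^t\ge v_i\qquad\text{and}\qquad\big(\sqrt{\tilde v_i^t}-\sqrt{v_i}\big)^2\le\frac{2A_0}{A_0+Q_i(t)}.
$$

*Proof.* Let $W$ be a running sum of at most $T$ adapted $[0,1]$-valued variables, and let $\Omega$ be the sum of their conditional means. For $|\eta|\le1$, the process $\exp(\eta(W-\Omega)-\eta^2\Omega)$ is a supermartingale. Apply the maximal inequality for $\eta=\pm1/j$, $j\in[T]$. With probability at least $1-2Te^{-\ell}$, we get $|W-\Omega|\le\Omega/j+j\ell$ for all these $j$ and at all times.

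Taking $j=\max\{1,\lceil\sqrt{\Omega/\ell}\rceil\}$ gives $|W-\Omega|\le2\sqrt{\Omega\ell}+\ell$, and hence

$$
|\sqrt W-\sqrt\Omega|\le3\sqrt\ell. \tag{4}
$$

The increment of $m_i$ lies in $[0,\Lambda]$. By Assumption 2, $w(B)=0$ implies $w(B\cup\{i\})=0$. For $i\in S_t$, the conditional mean of this increment is therefore

$$
\frac1{Z_{S_t}(v)}\sum_{B\subseteq S_t\setminus\{i\}}w(B\cup\{i\})\prod_{j\in B}v_j=q_i(S_t,v).
$$

The increment of $n_i$ has conditional mean $v_iq_i(S_t,v)$. Apply (4) to the $2N$ processes $n_i$ and $m_i/\Lambda$. With probability at least $1-1/T$, we always have

$$
|\sqrt{n_i}-\sqrt{v_iQ_i}|\le s,\qquad|\sqrt{m_i}-\sqrt{Q_i}|\le s.
$$

These inequalities give $\tilde v_i^t\ge v_i$. If $\sqrt{Q_i}\ge4s$, they also give

$$
\sqrt{\tilde v_i^t}\le\frac{\sqrt{v_iQ_i}+2s}{\sqrt{Q_i}-2s}\le\sqrt{v_i}+\frac{8s}{\sqrt{Q_i}}.
$$

In all cases the squared error is at most $\min\{1,A_0/Q_i\}\le2A_0/(A_0+Q_i)$. ∎

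The next lemma charges the cost of optimism to the information collected under the true parameters.

**Lemma 7.** *Let $v\le u$ in $[0,1]^N$ and $S\in\mathcal S$. Set $d_i=\sqrt{u_i}-\sqrt{v_i}$ and $D=\sum_iq_i(S,v)d_i^2$. Then*

$$
U(S,u)-U(S,v)\le2e\gamma_2\sqrt{\kappa D}+3\gamma_1\kappa\rho D.
$$

*Proof.* Call $i$ *fine* if $v_i>0$ and $d_i\le\sqrt{v_i}/\kappa$, and *coarse* otherwise.

We first raise the fine coordinates. For fine $i$, set $a_i=\ln(u_i/v_i)\le2d_i/\sqrt{v_i}\le2/\kappa$. For coarse $i$, set $a_i=0$. Let $\phi(t)=\sum_ia_i^2p_i(S,v^{(t)})$, so that $\phi(0)\le4D$. By (2), Cauchy–Schwarz and (3),

$$
\phi'(t)=\mathrm{Cov}_{S,v^{(t)}}\Big(\sum_ia_i^2X_i,\ a\cdot X\Big)\le\kappa\|a\|_\infty\phi(t)\le2\phi(t).
$$

Hence $\phi(t)\le4e^2D$ on $[0,1]$. For $u'=v^{(1)}$, Assumption 3(b) and (3) give $U(S,u')-U(S,v)\le2e\gamma_2\sqrt{\kappa D}$.

We next raise the coarse coordinates. Each satisfies $u_i-v_i=d_i^2+2d_i\sqrt{v_i}\le3\kappa d_i^2$. Since $Z_S(u)\mu_{S,u}\ge Z_S(u')\mu_{S,u'}$ pointwise,

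$$
\mathrm{TV}(\mu_{S,u},\mu_{S,u'})\le1-\frac{Z_S(u')}{Z_S(u)}\le\ln\frac{Z_S(u)}{Z_S(u')}\le\rho\sum_{i\text{ coarse}}(u_i-v_i)q_i(S,v)\le3\kappa\rho D.
$$

The third inequality integrates $\nabla\ln Z_S$ from $u'$ to $u$ and uses (3). Assumption 3(a) completes the proof. ∎

*Proof of Theorem 4.* The regret of a round is at most $\gamma_1$, so the failure event of Lemma 6 contributes at most $\gamma_1$. On its complement, Lemma 5 gives

$$
\alpha\max_SU(S,v)\le\alpha\max_SU(S,\tilde v^t)\le U(S_t,\tilde v^t),
$$

where $\alpha=1$ for an exact planner. Let $D_t$ be the quantity in Lemma 7 for $S_t$ and $\tilde v^t$. We have $q_i\le\Lambda\le A_0$, and $x\le2\ln(1+x)$ on $[0,1]$. Therefore

$$
\sum_tD_t\le2A_0\sum_{i,t}\frac{q_i(S_t,v)}{A_0+Q_i(t)}\le4A_0N\ln(1+T)=O(\Lambda N\ell^2). \tag{5}
$$

Now sum Lemma 7 over the rounds and use $\sum_t\sqrt{D_t}\le\sqrt{T\sum_tD_t}$. ∎

## 6 Examples of Criteria and Basket Models

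### Expected Revenue and CVaR

**Proposition 8.** *For additive revenue and baskets of size at most $b$, $\mathrm{CVaR}_\tau$ satisfies Assumptions 1 and 3 with $\gamma_1=b/\tau$ and $\gamma_2=\sqrt{\kappa b}/\tau$. The mean is the case $\tau=1$.*

*Proof.* We have $\mathrm{CVaR}_\tau(F)=\max_{z\in[0,b]}\{z-\tau^{-1}\mathbb E_F(z-r)_+\}$. This is a maximum of linear functionals that are $(b/\tau)$-Lipschitz in total variation, which proves Assumptions 1 and 3(a). For 3(b), fix the $z$ that is optimal at $u^{(1)}$, and apply (2) and Cauchy–Schwarz to $(z-r)_+$. The variance of this function is at most $\mathrm{Var}(r)\le\kappa\sum_ip_i\le\kappa b$. ∎

### Substitutes

**Proposition 9.** *We can take $\Lambda=\kappa=\rho=1$ in each of the following models:*

1. *$w(B)=\det L_B$, where $L$ is positive semidefinite and $L_{ii}\le1$.*
2. *$w(B)=\mathbf 1\{|B|\le b\}$.*

*Proof.* We have $\Lambda=1$, by Fischer's inequality in the first model and trivially in the second.

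In both models $\mathrm{Cov}(X_i,X_j)\le0$ for $i\ne j$. In the first, the covariance is minus the square of an entry of the marginal kernel. In the second, the claim reduces to $E_{b-2}E_b\le E_{b-1}^2$, where $E_k$ sums $\prod_{l\in B}u_l$ over all $B\subseteq S\setminus\{i,j\}$ of size at most $k$. This holds because the elementary symmetric polynomials form a log-concave sequence, and so do their partial sums.

Nonpositive covariances give $\kappa=1$. For positive $u$ they also give $\partial_jq_i=\mathrm{Cov}(X_i,X_j)/(u_iu_j)\le0$, while $\partial_iq_i=-q_i^2$. Hence $\rho=1$. ∎

Since the regret is also at most $\gamma_1T$, both models have regret $O(\gamma_1\ell\sqrt{NT})$ for every $K$ and $T$. Both classes contain MNL, so this rate is optimal up to the logarithm.

### Multivariate Logit

Fix $\Delta\ge3$ and $J>0$. A *$(\Delta,J)$-model* has

$$
w(B)=\exp\Big(\sum_{e\subseteq B}J_e\Big),\qquad|J_e|\le J.
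$$

Here $e$ ranges over the edges of a loopless graph on $[N]$, with parallel edges allowed, and every feasible assortment induces a graph of maximum degree at most $\Delta$. The couplings $J_e$ may have either sign.

In a *category model*, the products are split into $K$ categories, and at most one product per category may be displayed. The categories carry a graph of maximum degree at most $\Delta$. Products inherit the edges and couplings of their categories.

From now on, $c,C>0$ denote constants that depend only on $\Delta$ and $J$ and may change between occurrences. Set

$$
\theta=\tanh(J/4),\qquad J_c=2\ln\frac{\Delta}{\Delta-2}.
$$

Then $J=J_c$ exactly when $(\Delta-1)\theta=1$.

**Proposition 10.** *In a $(\Delta,J)$-model we can take $\Lambda=e^{\Delta J}$ and $\rho=\Lambda(1+\Lambda)$. We can take $\kappa=C$ if $J<J_c$, $\kappa=C\sqrt K$ if $J=J_c$, and $\kappa=CK$ if $J>J_c$.*

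The proof is in Appendix A.

**Theorem 11.** *Let $N\ge2K$ and $T\ge KN$. For expected additive revenue, the minimax regret over $(\Delta,J)$-models is*

$$
\begin{cases}
\tilde\Theta(K^{1/2}\sqrt{NT})&\text{if }J<J_c,\\
\tilde\Theta(K\sqrt{NT})&\text{if }J=J_c,\\
\tilde\Theta(K^{3/2}\sqrt{NT})&\text{if }J>J_c.
\end{cases}
$$

*The same rates hold over category models with a known graph, whether or not the couplings are known.*

Theorem 4 and Propositions 8 and 10 bound the regret of BasketUCB by $\tilde O(\kappa\sqrt{KNT}+\kappa KN)$. For $T\ge KN$, this proves the upper bounds with known couplings. Appendix C treats unknown couplings. The lower bounds are proved next.

## 7 Lower Bounds

For a graph $G$ on $K$ vertices, write $\sigma_i=2X_i-1$. Let $\nu_G\propto\exp(\frac J4\sum_{ij\in G}\sigma_i\sigma_j)$ be the zero-field Ising measure, and let $V(G)=\mathrm{Var}_{\nu_G}(\sum_iX_i)$. We use the FKG inequality in the following form: an Ising model with nonnegative couplings and arbitrary fields has nonnegative pairwise covariances (Fortuin, Kasteleyn, and Ginibre 1971).

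**Lemma 12.** *Let $G$ have maximum degree at most $\Delta$, and let $N\ge2K$ and $T\ge KN$. There is a category model on $G$ in which every policy has, for some $v$, regret at least $\frac1{62}V(G)\sqrt{NT/K}$.*

*Proof.* Set every coupling to $J$ and let $r(B)=|B|$. Give each category $L=\lfloor N/K\rfloor\ge2$ candidate products, and give any remaining products attraction zero. Let $\varepsilon=\sqrt{L/T}$, so that $\varepsilon K\le1$.

Independently in each category $k$, choose one *good* candidate uniformly at random and give it attraction $e^{-J\deg(k)/2}$. The other candidates are *bad*, and have this attraction multiplied by $e^{-\varepsilon}$. Displaying all good products produces the basket law $\nu=\nu_G$.

*The cost of mistakes.* For an assortment $S$, let $A$ be the set of categories whose good product is not displayed, and let $X_A=\sum_{k\in A}X_k$. By FKG and (2), the expected revenue is nondecreasing in every attraction. The revenue of $S$ is thus at most that of the assortment with a bad candidate in each category of $A$ and good products elsewhere.

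Let $\nu_t\propto e^{-tX_A}\nu$. Then $\nu_t\ge e^{-1}\nu$ for $0\le t\le\varepsilon$. Using FKG again, the gap of $S$ is at least

$$
\int_0^\varepsilon\mathrm{Cov}_{\nu_t}(|B|,X_A)\,dt\ \ge\int_0^\varepsilon\mathrm{Var}_{\nu_t}(X_A)\,dt\ \ge\ \frac\varepsilon e\mathrm{Var}_\nu(X_A). \tag{6}
$$

*The frequency of mistakes.* We use the standard argument of Auer et al. (2002). Fix a category $k$ and the good products of all other categories. Let $\mathbb P_j$ be the law of the history when candidate $j$ is good, and $\mathbb P_0$ the law when all candidates in $k$ are bad. Let $T_j$ count the displays of $j$.

Making $j$ good tilts the basket law by $e^{\varepsilon X_j}$. Hoeffding's lemma and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\varepsilon^2\mathbb E_0T_j/8$. Since $\sum_jT_j\le T$, the inequalities of Pinsker and Jensen give

$$
\frac1L\sum_j\frac{\mathbb E_jT_j}{T}\le\frac1L+\frac\varepsilon4\sqrt{\frac TL}\le\frac34.
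$$

So in a uniformly random round, $\Pr(k\in A)\ge1/4$ for every $k$.

The map $a\mapsto\mathrm{Var}_\nu(a\cdot X)$ is a convex quadratic form with nonnegative coefficients. Hence

$$
\mathbb E\,\mathrm{Var}_\nu(X_A)\ge\mathrm{Var}_\nu\Big(\sum_k\Pr(k\in A)X_k\Big)\ge\frac{V(G)}{16}.
$$

By (6), the regret averaged over instances is at least $T\varepsilon V(G)/(16e)$. The claim follows from $L\ge N/(2K)$. ∎

**Lemma 13.** *For every $K$, there is a graph $G$ on $K$ vertices with maximum degree at most $\Delta$ such that $V(G)\ge cK^2$ if $J>J_c$, and $V(G)\ge cK^{3/2}/\sqrt{\ln(2K)}$ if $J=J_c$.*

The proof is in Appendix B. The edgeless graph has $V(G)=K/4$, so Lemmas 12 and 13 give all three lower bounds in Theorem 11.

They also show that the rate $\kappa\sqrt{KNT}$ is tight for every $\kappa$ between $1$ and $K$. Take $J>J_c$ and $\lfloor K/k\rfloor$ disjoint copies of the graph on $k$ vertices. The copies are independent, so (3) holds with $\kappa=k$, while $V(G)\ge ckK$.

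Finally, the factor $\rho$ in the second term of Theorem 4 cannot be removed. The following model describes a fixed shipping fee. It has $\Lambda=\gamma_1=1$, and (3) holds with $\kappa=K$ and $\rho=2^{K-1}$.

**Proposition 14.** *Let $w(\emptyset)=2^K$ and $w(B)=1$ otherwise. Let $r(B)=\mathbf 1\{B\ne\emptyset\}$, $\mathcal S=\{S:|S|\le K\}$ and $N\ge K^2$. For the mean, every policy has worst-case regret at least $T_0/6$, where $T_0=\min\{T,\lfloor2^KN/(12K^2)\rfloor\}$.*

*Proof.* Let $v$ be the indicator of a uniformly random set $S^*$ of size $K$. The optimal revenue is at least $1/3$. For a fixed $S$, the probability of a purchase, averaged over $S^*$, is at most

$$
2^{-K}\,\mathbb E\big[2^{|S\cap S^*|}-1\big]\le2^{-K}\big((1+K/N)^K-1\big)\le2^{1-K}K^2/N.
$$

The assortments that a policy would display after seeing only empty baskets do not depend on $S^*$. By a union bound, a purchase occurs in the first $T_0$ rounds with probability at most $1/6$. These rounds therefore earn at most $T_0/6$ in expectation. ∎

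## 8 Conclusion

Coordinatewise optimism extends from MNL to all logit basket models with bounded odds, and positive correlation within baskets determines its cost. For the multivariate logit model this gives the minimax regret on both sides of the uniqueness threshold and at the threshold itself. Logarithmic gaps remain. Our algorithm for unknown couplings needs a known graph and optimizes over a confidence set, and we do not know whether an ordinary planner suffices there.

## Appendix A: Covariance Bounds

Consider an Ising law proportional to $\exp(\sum_{e=ij}\beta_e\sigma_i\sigma_j+\frac12\sum_ig_i\sigma_i)$, and let $\lambda_i$ be the log-odds of $\sigma_i=1$. Define

$$
\psi(x)=\int_{-x/2}^{x/2}\frac{\theta\,dy}{1+(1-\theta^2)\sinh^2(y/2)}.
$$

**Lemma 15.** *Let $(\beta,g)$ and $(\beta',g')$ be two models on a graph of maximum degree at most $\Delta$. Suppose $|\tanh\beta_e|\le\theta$ for every edge, and*

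$$
|g_i-g_i'|+2\sum_{e\ni i}|\beta_e-\beta'_e|\le h\quad\text{for every }i. \tag{7}
$$

*If $x\ge0$ and $h+(\Delta-1)\psi(x)\le x$, then $|\lambda_i-\lambda_i'|\le h+\deg(i)\psi(x)\le2x$.*

*Proof.* We use induction on the number of vertices. Let $e_1,\dots,e_d$ be the edges at $i$, with other endpoints $j_1,\dots,j_d$. For each $l$, form a new model by deleting $i$ and adding to the exponent the terms $\beta_{e_k}\sigma_{j_k}$ for $k<l$ and $-\beta_{e_k}\sigma_{j_k}$ for $k>l$. Let $y_l$ be the log-odds of $j_l$ in this model. Switching $\sigma_i$ from $-1$ to $1$ one edge at a time gives

$$
\lambda_i=g_i+\sum_{l=1}^df_{\beta_{e_l}}(y_l),\qquad f_\beta(y)=\ln\frac{\cosh(y/2+\beta)}{\cosh(y/2-\beta)}.
$$

Condition (7) is preserved when an edge is deleted or replaced by a field. Also, $j_l$ has degree at most $\Delta-1$ once $i$ is deleted. By induction, $|y_l-y_l'|\le x$.

We have $|\partial_\beta f_\beta|\le2$ and

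$$
\partial_yf_\beta(y)=\frac{\tanh\beta}{1+(1-\tanh^2\beta)\sinh^2(y/2)}.
$$

The absolute value of this expression increases with $|\beta|$ and decreases with $|y|$. So the $l$th summand changes by at most $\psi(x)+2|\beta_{e_l}-\beta'_{e_l}|$. Summing and using (7) completes the induction. ∎

*Proof of Proposition 10.* Fix $S$ and $u$. For $i\in S$, the ratio $o=w(B\cup\{i\})/w(B\setminus\{i\})$ lies in $[1/\Lambda,\Lambda]$. Hence $q_i=\mathbb E[o/(1+u_io)]$ lies in $[1/(1+\Lambda),\Lambda]$, which gives $\rho$. Likewise,

$$
\frac{u_i}{1+\Lambda}\le\Pr(X_i=1\mid X_{-i})\le\Lambda u_i,\qquad\Pr(X_i=0\mid X_{-i})\ge\frac1{1+\Lambda}. \tag{8}
$$

Now discard the products with $u_i=0$. A *feature* $f$ is a product in $S$ or an adjacent pair of products in $S$. Let $X_f$ indicate that all products of $f$ are bought, and let $p_f=\mathbb EX_f$. For use in Appendix C, we prove the stronger bound

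$$
\mathrm{Var}\Big(\sum_fa_fX_f\Big)\le\kappa\sum_fa_f^2p_f\qquad\text{for all real }a. \tag{9}
$$

There are at most $(\Delta+1)K$ features, so Cauchy–Schwarz settles the case $J>J_c$.

Suppose $J\le J_c$. The basket law is an Ising law with $\beta_e=J_e/4$. Tilt it by $\exp(\sum_fb_fX_f)$ with $|b_f|\le h$. Then (7) holds with $(\Delta+1)h$ in place of $h$, and it still holds after conditioning on the purchase of one product.

If $J<J_c$, then $\psi(x)\le\theta x$ lets us take $x=Ch$ in Lemma 15. If $J=J_c$, then $(\Delta-1)\psi(x)\le x-cx^3$ on $[0,1]$, so we can take $x=Ch^{1/3}$ for $h\le c$. A log-probability is 1-Lipschitz in the log-odds, and a pair probability is a marginal times a conditional probability. The tilted means $p_f'$ therefore satisfy, for $h\le c$,

$$
|\ln(p_f'/p_f)|\le\begin{cases}Ch&\text{if }J<J_c,\\ Ch^{1/3}&\text{if }J=J_c.\end{cases} \tag{10}
$$

*Below the threshold.* Fix $f$, take $b_{f'}=h\,\mathrm{sign}\,\mathrm{Cov}(X_f,X_{f'})$, and let $h\to0$. Then (10) gives $\sum_{f'}|\mathrm{Cov}(X_f,X_{f'})|\le Cp_f$. Since $2|a_fa_{f'}|\le a_f^2+a_{f'}^2$, inequality (9) holds with $\kappa=C$.

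*At the threshold.* For a set $A$ of features, let $X_A=\sum_{f\in A}X_f$ and $P=\mathbb EX_A$. By (10), the derivative of $\ln\mathbb Ee^{h(X_A-P)}$ has absolute value at most $CP|h|^{1/3}$ for $|h|\le c$. Take $h=\pm c(1+P)^{-3/4}$ and use $y^2\le e^y+e^{-y}$ to get

$$
\mathrm{Var}(X_A)\le C(1+P)^{3/2}. \tag{11}
$$

By (8), disjoint features satisfy $\mathbb EX_fX_{f'}\le Cp_fp_{f'}$. Each feature meets at most $C$ others. By Cauchy–Schwarz, it follows that

$$
\mathbb E\Big(\sum_{f\in A}a_fX_f\Big)^2\le C\sum_{f\in A}a_f^2p_f\qquad\text{whenever }P\le1. \tag{12}
$$

Splitting $a$ into positive and negative parts, we may assume $a\ge0$. Order the $n$ features so that $a_1\ge\dots\ge a_n\ge a_{n+1}=0$, and let $P_j=p_1+\dots+p_j$. If $P_n\le1$, then (12) suffices. Otherwise, let $k$ be the first index with $P_k\ge1$, and write

$$
\sum_ja_jX_j=\sum_{j<k}(a_j-a_k)X_j+\sum_{j\ge k}(a_j-a_{j+1})X_{\{1,\dots,j\}}.
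$$

The first sum is covered by (12). By (11) and the triangle inequality, the standard deviation of the second is at most $C$ times

$$
\sum_{j\ge1}(a_j-a_{j+1})P_j^{3/4}=\sum_ja_j\int_{P_{j-1}}^{P_j}\tfrac34y^{-1/4}\,dy\le\Big(\sum_ja_j^2p_j\Big)^{1/2}\Big(\int_0^{P_n}y^{-1/2}\,dy\Big)^{1/2}.
$$

Since $P_n\le(\Delta+1)K$, inequality (9) holds with $\kappa=C\sqrt K$. ∎

## Appendix B: Graphs with Large Variance

We use two classical results.

- **Hypercontractivity** (O'Donnell 2014). If $\xi,\xi'$ are $\theta$-correlated uniform strings in $\{\pm1\}^n$, then $\Pr(\xi\in A,\xi'\in A')\le(\Pr(\xi\in A)\Pr(\xi'\in A'))^{1/(1+\theta)}$.
- **The GHS inequality** (Griffiths, Hurst, and Sherman 1970). In a ferromagnetic Ising model with uniform field $h\ge0$, the mean of $M=\sum_i\sigma_i$ is concave in $h$. Integrating gives $\ln\mathbb E_{\nu_G}e^{hM}\le h^2\,\mathbb E_{\nu_G}M^2/2$.

*Proof of Lemma 13.* For bounded $K$ the edgeless graph suffices, so assume that $n=\lfloor K/2\rfloor$ is large. Let $G$ be the union of $\Delta$ independent uniform perfect matchings between two sets of $n$ vertices. If $K$ is odd, we add an isolated vertex at the end. By spin symmetry, $V(G)=\mathbb E_{\nu_G}M^2/4$.

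Give a configuration the weight $4^{-n}\prod_{ij\in G}(1+\theta\sigma_i\sigma_j)$, which is proportional to its probability under $\nu_G$. Let $Z_G$ be the total weight. Let $W(a,b)$ be the expected weight of the configurations with $a$ plus spins on the left and $b$ on the right.

Let $\pi(a,b)$ be the probability that $\xi$ and $\xi'$ have $a$ and $b$ plus signs, and let $\pi(a)=2^{-n}\binom na$. By permutation symmetry, each matching contributes an expected factor $\pi(a,b)/(\pi(a)\pi(b))$. Hypercontractivity then gives

$$
W(a,b)=\frac{\pi(a,b)^\Delta}{(\pi(a)\pi(b))^{\Delta-1}}\le(\pi(a)\pi(b))^{-\zeta},\qquad\zeta=\frac{(\Delta-1)\theta-1}{1+\theta}. \tag{13}
$$

For $m\in[0,1/2]$, consider the law $(1+\theta xx'+m(x+x'))/4$ on pairs $(x,x')\in\{\pm1\}^2$. Its KL divergence from the law with $m=0$ is $m^2/(1+\theta)+O(m^4)$. Each marginal has mean $m$ and divergence at least $m^2/2$ from the uniform law.

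Round this law to a type with denominator $n$. This changes $n$ times each divergence by $O(\ln n)$. By the method of types and the equality in (13), there is a pair $(a,b)$ with $M\ge2nm-C$ and

$$
\ln W(a,b)\ge n(\zeta m^2-Cm^4)-C\ln n. \tag{14}
$$

*Above the threshold.* Here $\zeta>0$, so a small constant $m$ in (14) gives $\mathbb EZ_G\ge e^{cn}$. Let $M_1,M_2$ be the sums of the spins on the two sides. If $|2a-n|\le\eta n$, then $\pi(a)\ge e^{-\eta^2n}/(n+1)$. By (13), the configurations with $|M_1|,|M_2|\le\eta n$ have expected weight at most $n^Ce^{2\zeta\eta^2n}$.

For a small constant $\eta$, this is less than $\frac12\mathbb EZ_G$. So for some $G$ these configurations have probability at most $1/2$. FKG gives $\mathbb E_{\nu_G}M_1M_2\ge0$, and hence

$$
\mathbb E_{\nu_G}M^2\ge\mathbb E_{\nu_G}(M_1^2+M_2^2)\ge\eta^2n^2/2.
$$

*At the threshold.* Here $\zeta=0$, so (13) gives $\mathbb EZ_G\le(n+1)^2$. Take $m=(\ln n/n)^{1/4}$. By (14), the configurations with $M\ge nm$ have expected weight at least $n^{-C_1}$ for a constant $C_1$. For $h=(C_1+4)\ln n/(nm)$, we obtain

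$$
\mathbb E\big[Z_G\,\mathbb E_{\nu_G}e^{hM}\big]\ge n^4\ge n\,\mathbb EZ_G.
$$

Thus some $G$ has $\mathbb E_{\nu_G}e^{hM}\ge n$. By GHS, $\mathbb E_{\nu_G}M^2\ge2\ln n/h^2\ge cn^{3/2}/\sqrt{\ln n}$. ∎

## Appendix C: Unknown Couplings

We complete the proof of Theorem 11 by giving a policy with regret $O(\kappa\ell\sqrt{KNT})$ for category models with unknown couplings, where $\kappa$ is as in (9). Let $J_{kk'}$ be the total coupling between adjacent categories $k$ and $k'$. Call a parameter vector *admissible* if it defines a $(\Delta,J)$-model on the known graph with attractions in $[0,1]$.

**The policy.** Let $i$ be a product in category $k$. Let $P$ be either empty or a single neighbor $\{k'\}$ of $k$. An *$(i,P)$-round* is one in which $i$ is displayed and the set of neighboring categories with a purchase is exactly $P$. In such a round, the odds of buying $i$ are

$$
z_{i,\emptyset}=v_i,\qquad z_{i,\{k'\}}=v_ie^{J_{kk'}}.
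$$

Both are at most $\Lambda$. Let $n_{i,P}$ and $m_{i,P}$ count the earlier $(i,P)$-rounds in which $i$ was and was not bought. Set $s'=3\sqrt{\ell+\ln(\Delta+1)}$. The confidence set consists of the admissible parameters whose odds $z'$ satisfy

$$
\Big|\sqrt{n_{i,P}}-\sqrt{z'_{i,P}\,m_{i,P}}\Big|\le(1+\sqrt\Lambda)s'\qquad\text{for all }(i,P).
$$

In each round, the policy maximizes expected revenue jointly over assortments and parameters in this set. If the set is empty, it acts arbitrarily.

**Estimation error.** Let $Q_{i,P}$ be the sum of the conditional means of the increments of $m_{i,P}$. The corresponding sum for $n_{i,P}$ is $z_{i,P}Q_{i,P}$. By (4), with probability at least $1-1/T$, the confidence set always contains the truth and all its members satisfy

$$
Q_{i,P}\Big(\sqrt{z'_{i,P}}-\sqrt{z_{i,P}}\Big)^2\le C\ell.
$$

The failure event contributes at most $K$ to the regret, and we work on its complement.

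Let $\bar v_k(t)$ be the true attraction displayed in category $k$ in round $t$, or zero if none is displayed. Let $T_i$ count the earlier displays of $i$, and let $W_{i,k'}\le T_i$ be the sum of $\bar v_{k'}$ over those rounds. By (8), $Q_{i,\emptyset}\ge cT_i$ and $Q_{i,\{k'\}}\ge cW_{i,k'}$.

For the parameters $(v',J')$ chosen in round $t$, write $d_i=\sqrt{v_i'}-\sqrt{v_i}$ and $\delta_{kk'}=J'_{kk'}-J_{kk'}$. Since the couplings are bounded, the triangle inequality gives

$$
\sqrt{v_i}\,|\delta_{kk'}|\le C\Big|\sqrt{z'_{i,\{k'\}}}-\sqrt{z_{i,\{k'\}}}\Big|+C|d_i|.
$$

Hence $T_id_i^2\le C\ell$ and $W_{i,k'}v_i\delta_{kk'}^2\le C\ell$. Summing the second bound over the $N_k$ products of category $k$ gives

$$
\delta_{kk'}^2\sum_{\tau<t}\bar v_k(\tau)\bar v_{k'}(\tau)\le CN_k\ell.
$$

Define

$$
D_t=\sum_{i\in S_t}d_i^2+\sum_{k\sim k'}\bar v_k(t)\bar v_{k'}(t)\,\delta_{kk'}^2.
$$

The errors $d_i$ and $\delta_{kk'}$ are bounded by constants, and each category has at most $\Delta$ neighbors. The summation used in (5) therefore gives $\sum_tD_t\le CN\ell^2$.

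**Regret.** By optimism, the regret of round $t$ is at most the change in the revenue of $S_t$ as the parameters move from the truth to $(v',J')$. First move the couplings linearly, and then move each $\sqrt{v_i}$ linearly. The whole path is admissible.

As in (2), the derivative of the revenue is its covariance with the score. On the first segment the score is $\sum_{k\sim k'}\delta_{kk'}X_kX_{k'}$. In the interior of the second it is $\sum_i2d_iX_i/\sqrt{u_i}$, where $u$ is the current attraction vector and the sum is over displayed products with $u_i>0$.

By (8) and (9), both scores have variance at most $C\kappa D_t$, and the revenue has variance at most $\kappa K$. The regret of round $t$ is thus at most $C\kappa\sqrt{KD_t}$. Summing over $t$ and applying Cauchy–Schwarz gives $\mathfrak R_T\le C\kappa\ell\sqrt{KNT}$. ∎
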